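# The number of slopes in parametric multilevel linear programming

Claude

*Autonomous unpublished manuscript*

We show that for each fixed $k\ge2$, the optimal value of a $k$-level linear program of size $p$ with one right-hand side parameter has $2^{\Theta(p^{k-1})}$ linear pieces in the worst case. If $k$ is unrestricted, the worst case is $2^{2^{\Theta(p)}}$. The same construction shows that when $k$ is part of the input, deciding whether a single optimal value is negative is complete for alternating exponential time with polynomially many alternations.

*Key words:* Parametric Linear Program, Multilevel Programming, Worst Case Behavior, Doubly Exponential Growth.

## 1. Introduction

We study a parametric linear program whose variables $x=(x^1,\dots,x^k)$ are fixed in turn by $k$ players. Player $l$ controls $x^l\in R^{n_l}$, where $n_l\ge1$, minimizes $c_lx$, and must respect the polyhedron

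$$P_l=\{(\lambda,x): A_lx\ge b_l+\lambda b_l^*\}.$$

Let $S_{k+1}$ be the whole space. For $l=k,\dots,1$, put $F_l=S_{l+1}\cap P_l$, and let $S_l$ consist of the points of $F_l$ that minimize $c_lx$ among the points of $F_l$ with the same $\lambda,x^1,\dots,x^{l-1}$. The *value function* is

$$f(\lambda)=\inf\{c_1x:(\lambda,x)\in F_1\}.\tag{1}$$

This is the usual optimistic $k$-level linear program. Its *size* is $p=m+n_1+\dots+n_k$, where $m$ is the total number of inequalities.

We call (1) a *game* if $c_l=(-1)^{l-1}c$, each $P_l$ involves only $\lambda,x^1,\dots,x^l$, and every extremum in

$$\min_{x^1}\ \max_{x^2}\ \min_{x^3}\cdots\ cx\tag{2}$$

is attained after any feasible earlier moves. Here $x^l$ ranges over the moves allowed by $P_l$. By backward induction, (2) then equals $f(\lambda)$, however ties are broken.

Let $\phi$ be the number of maximal open intervals on which $f$ is finite and affine. For convex $f$ this is the number of slopes. Let $\Phi(k,p)$ be the largest $\phi$ among $k$-level programs of size at most $p$.

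For $k=1$, Murty [10] constructed problems of size $O(N)$ with $2^N$ slopes. A linear program has only exponentially many bases, so $\Phi(1,p)=2^{\Theta(p)}$, and with one level only the constant in his exponent can be improved. See [1, 11] for later work on that case.

For several levels, Jeroslow [9] and Blair [3] proved hardness for the levels of the polynomial hierarchy. For fixed $k$, Sugishita and Carvalho showed that the value functions are piecewise linear with coefficients of polynomial length [14], and that computing the optimal value is $\mathrm F\Delta_k^p$-complete [15]. These results do not determine the number of pieces. We know of no earlier example with more than $2^{O(p)}$ of them.

How much does each further level add? We prove that, for $k\ge2$ and $p$ at least a constant multiple of $k$,

$$\bigl(\log_2\Phi(k,p)\bigr)^{1/(k-1)}=\Theta(p/k),$$

with absolute constants. Thus, for fixed $k$, the second level leaves the order of Murty's exponent unchanged, and every later level multiplies it by a factor of order $p$. The upper bound holds for all programs (1). The examples are games with data in $\{0,\pm1,\pm2\}$. Their value functions on $[-1,1]$ are rescaled copies of Murty's own convex functions.

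The construction draws on known ideas. Checking many steps of an iteration with one quantified subformula is the device of Fischer and Rabin [6]. It underlies the doubly exponential lower bounds for quantifier elimination [4, 5, 16]. Saving alternations by exchanging the roles of the two sides is used in time-space tradeoffs [7]. Those arguments have disjunction and negation available, while a game has only polyhedra and one linear payoff. We replace the logical tests by exact penalties. The penalty weights stay small because Murty's problem can be written as the iteration of a nonexpansive map.

## 2. The class of problems

Murty's $N$th problem, with parameter $\mu$, is to minimize $\sum_i4^{N-i}z_i$ subject to $w,z\ge0$ and

$$w_i-z_i-2\sum_{j<i}z_j=2^{N+1-i}-\mu,\qquad i=1,\dots,N.$$

We use the following consequence of the theorem in [10]. For each $\mu$ there is an optimal solution with $w_iz_i=0$ for all $i$, and the optimal value $f_N(\mu)$ is convex, with breakpoints exactly at $2,4,\dots,2^{N+1}-2$.

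Take such a solution, put $t_i=w_i-z_i$, and write $t^-=\max(-t,0)$. Subtracting consecutive rows gives

$$t_1=2^N-\mu,\qquad t_{i+1}=|t_i|-2^{N-i},\qquad f_N(\mu)=\sum_i4^{N-i}t_i^-.$$

Set $\mu=2^N(1-\lambda)$, $a_i=2^{-N}4^{1-i}t_i$ and $s_i=8^{1-i}$. Then $a_1=\lambda$ and $a_{i+1}=|a_i|/4-s_i/8$. Define

$$M(a,s,y)=\Bigl(\frac{|a|}4-\frac s8,\ \frac s8,\ y+\frac{a^-}2\Bigr).$$

The third coordinate of the iterate $M^N(\lambda,1,0)$ is

$$\psi_N(\lambda)=2\cdot8^{-N}f_N\bigl(2^N(1-\lambda)\bigr).\tag{3}$$

So $\psi_N$ is convex and has exactly $2^N$ slopes on $[-1,1]$.

Throughout, $\|\cdot\|$ is the $\ell_1$ norm. Changes $\Delta a,\Delta s,\Delta y$ in the arguments change $M$ by at most $\frac34|\Delta a|+\frac14|\Delta s|+|\Delta y|$ in norm. Hence $M$ is *nonexpansive*, that is, 1-Lipschitz.

We describe payoffs by circuits. A *circuit of length* $\ell$ is a list of $\ell$ assignments, each of the form

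$$g_j=g_a+g_b,\qquad g_j=g_a-g_b,\qquad g_j=g_a/2,\qquad\text{or}\qquad g_j=\max(g_a,g_b).$$

Each operand is an input, one of the constants $0$ and $1$, or an earlier result. Minima and absolute values take a bounded number of assignments. The next lemma uses the standard splitting of such a function into a difference of convex functions; compare [8].

**Lemma 1.** *Let $k\ge2$, and let $\theta(\lambda,\xi^1,\dots,\xi^{k-1})$ be the last result of a circuit of length $\ell$. The $\xi^l$ are unconstrained real vectors, and the last may be empty. Suppose that every extremum in $\min_{\xi^1}\max_{\xi^2}\cdots\theta$ is attained after any earlier moves. Then this expression is the value function of a $k$-level game of size at most $12\ell+\sum_l\dim\xi^l$, with data in $\{0,\pm1,\pm2\}$.*

**Proof.** For an input or constant $g_a$, let $(\alpha_a,\beta_a)$ stand for $(g_a,0)$. For each assignment introduce variables $\alpha_j,\beta_j$, constrained as follows.

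| Assignment | Constraints |
|---|---|
| $g_a+g_b$ | $\alpha_j=\alpha_a+\alpha_b,\quad\beta_j=\beta_a+\beta_b$ |
| $g_a-g_b$ | $\alpha_j=\alpha_a+\beta_b,\quad\beta_j=\beta_a+\alpha_b$ |
| $g_a/2$ | $2\alpha_j=\alpha_a,\quad2\beta_j=\beta_a$ |
| $\max(g_a,g_b)$ | $\alpha_j\ge\alpha_a+\beta_b,\quad\alpha_j\ge\alpha_b+\beta_a,\quad\beta_j=\beta_a+\beta_b$ |

Every right-hand side is nondecreasing in the earlier variables. So, for fixed inputs, choosing each variable in turn as small as possible gives a solution that is least in every coordinate. By induction, this solution has $\alpha_j-\beta_j=g_j$.

Player $l<k$ chooses $\xi^l$. Player $k-1$ also chooses a solution $(\alpha,\beta)$ of the system, and player $k$ chooses a second solution $(\alpha',\beta')$. The payoff is $\alpha_\ell-\beta'_\ell$ if player $k-1$ minimizes, and $\alpha'_\ell-\beta_\ell$ otherwise. In either case the least solution is optimal for both players, and it gives the payoff $\theta$. Each copy of the system has $2\ell$ variables and $4\ell$ inequalities. ∎

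We now define the payoff. For later use we allow any nonexpansive $G:R^d\to R^d$, any 1-Lipschitz $g:R^d\to R$, and any starting point $u^*$. For a list $U=(u_0,\dots,u_r)$ of points of $R^d$, put

$$\delta(U;u,v)=\min_{1\le i\le r}\bigl(\|u-u_{i-1}\|+\|v-u_i\|\bigr).$$

Fix positive integers $r_1,\dots,r_{k-1}$. For $k\ge3$ the moves are as follows.

- Player 1 chooses a list $U^1=(u^1_0,\dots,u^1_{r_1})$, whose first point is prescribed to be $u^*$.
- Player $l$, for $2\le l\le k-2$, chooses a point $v^l$ and a list $U^l=(u^l_0,\dots,u^l_{r_l})$.
- Player $k-1$ chooses two points $u_0^{k-1}$ and $v^{k-1}$.

The payoff $\theta$ is defined by

$$\begin{aligned}
\theta_{k-1}&=\|G^{r_{k-1}}(u_0^{k-1})-v^{k-1}\|-\delta(U^{k-2};u_0^{k-1},v^{k-1}),\\
\theta_l&=\|u^l_{r_l}-v^l\|-\delta(U^{l-1};u^l_0,v^l)-r_l\theta_{l+1}\qquad(2\le l\le k-2),\\
\theta&=g(u^1_{r_1})+r_1\theta_2.
\end{aligned}\tag{4}$$

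For $k=2$ there are no such moves, and $\theta=g(G^{r_1}(u^*))$.

Suppose $G$ and $g$ have circuits of length at most $\ell_0$. Multiplication by $r_l$ takes at most $r_l$ additions, so $\theta$ has a circuit of length

$$O\bigl((d+\ell_0)(r_1+\dots+r_{k-1})\bigr).\tag{5}$$

The problem $\Gamma(r_1,\dots,r_{k-1})$ in our class is obtained by taking $G=M$, $g(a,s,y)=y$ and $u^*=(\lambda,1,0)$, and applying Lemma 1. The attainment hypothesis of that lemma is checked in the next section.

## 3. The sequence of optimal moves

A list is a claim about equally spaced points on an orbit of $G$. The next player selects one link of the list and disputes it by supplying a finer list. For $q\ge1$, the largest error in a link is

$$E_q(U)=\max_{1\le i\le r}\|G^q(u_{i-1})-u_i\|.$$

**Lemma 2.** *Let $G$ be nonexpansive. The following maxima are attained and have the stated values.*

(i) *For every list $U$,*
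$$\max_{u,v}\ \bigl[\|G^q(u)-v\|-\delta(U;u,v)\bigr]=E_q(U).$$

(ii) *For every $u_0$ and every 1-Lipschitz function $h$,*
$$\max_{u_1,\dots,u_r}\ \bigl[h(u_r)-rE_q(U)\bigr]=h(G^{rq}(u_0)).$$

**Proof.** (i) Let $i$ attain the minimum in $\delta(U;u,v)$. Since $G^q$ is nonexpansive,

$$\|G^q(u)-v\|\le\|G^q(u_{i-1})-u_i\|+\delta(U;u,v).$$

So the bracket is at most $E_q(U)$. Equality holds when $(u,v)$ is a link of largest error.

(ii) For each $i\ge1$,

$$\|u_i-G^{iq}(u_0)\|\le E_q(U)+\|u_{i-1}-G^{(i-1)q}(u_0)\|.$$

Hence $\|u_r-G^{rq}(u_0)\|\le rE_q(U)$, and the bracket is at most $h(G^{rq}(u_0))$. Equality holds for the true orbit $u_i=G^{iq}(u_0)$. ∎

**Lemma 3.** *Let the odd players minimize the payoff (4) and the even players maximize it. Then every extremum is attained after any earlier moves, and the value is $g(G^N(u^*))$, where $N=r_1\cdots r_{k-1}$.*

**Proof.** This is immediate for $k=2$, so let $k\ge3$. For $2\le l\le k-1$, the payoff equals $(-1)^lr_1\cdots r_{l-1}\theta_l$ plus terms fixed before player $l$ moves. So player $l$ maximizes $\theta_l$, whatever the parity of $l$.

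Put $q_l=r_l\cdots r_{k-1}$. We show by downward induction that optimal play from player $l$ onward exists and gives

$$\theta_l=E_{q_l}(U^{l-1}).$$

For $l=k-1$ this is Lemma 2(i). Suppose it holds for $l+1$. Then player $l$ maximizes

$$\|u^l_{r_l}-v^l\|-r_lE_{q_{l+1}}(U^l)-\delta(U^{l-1};u^l_0,v^l).$$

For fixed $u_0^l$ and $v^l$, Lemma 2(ii) with $h(u)=\|u-v^l\|$ shows that the maximum over the remaining points is

$$\|G^{q_l}(u^l_0)-v^l\|-\delta(U^{l-1};u^l_0,v^l).$$

Lemma 2(i) now completes the induction step.

Player 1 therefore minimizes $g(u^1_{r_1})+r_1E_{q_2}(U^1)$. By Lemma 2(ii) with $h=-g$, the minimum is $g(G^N(u^*))$. ∎

## 4. A numerical example

Take the three-level problem $\Gamma(2,2)$ at $\lambda=1/4$. Player 1 can announce the true second and fourth iterates,

$$u^1_1=\Bigl(0,\frac1{64},\frac1{32}\Bigr),\qquad u^1_2=\Bigl(\frac1{4096},\frac1{4096},\frac{33}{1024}\Bigr).$$

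Neither link has an error, so optimal replies give the payoff $33/1024$. In Murty's fourth problem at $\mu=12$ we have $t=(4,-4,0,-2)$ and $f_4(12)=66$. This agrees with (3).

Suppose player 1 lowers the third coordinates of the two points by $\varepsilon$ and $2\varepsilon$. The first term of the payoff falls by $2\varepsilon$. Each link now has error $\varepsilon$, so player 2 obtains $\theta_2=\varepsilon$, and the penalty $r_1\theta_2$ cancels the gain exactly.

## 5. The main result

The upper bound uses a standard form of linear elimination. For a finite set $H$ of affine functions, an *$H$-set* is a set in which membership depends only on the signs $(+,0,-)$ of the functions in $H$.

**Lemma 4.** *Let $H$ consist of affine functions of $(\zeta,y)$, where $y\in R^n$. There is a set $H'$ of affine functions of $\zeta$, with $|H'|\le\min(2^{|H|},|H|^{n+1})$, that has the following properties.*

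(i) *The projection along $y$ of any $H$-set is an $H'$-set.*

(ii) *If $n=1$, the signs of $H'$ at $\zeta$ determine the sequence of sign vectors of $H$ met as $y$ increases.*

**Proof.** Consider each subset of $H$ whose vectors of $y$-coefficients are minimally linearly dependent. It is nonempty and has at most $n+1$ members. Up to scale, it has one nontrivial combination in which $y$ cancels. Put that combination in $H'$.

(i) Fix a sign vector $\sigma$. By Motzkin's transposition theorem, no $y$ realizes $\sigma$ at $\zeta$ exactly when there are multipliers $\nu_h$ such that

- $y$ cancels in $\sum_h\nu_hh$, and $\nu_h\sigma_h\ge0$ for all $h$;
- this sum is negative at $\zeta$, or it is zero at $\zeta$ and some $\nu_h\sigma_h>0$.

Every linear dependence is a sum of dependences of minimal support whose nonzero entries agree with it in sign (see [12, Section 22]). One of these summands then satisfies the same two conditions. So the signs of $H'$ decide whether $\sigma$ is realized.

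(ii) Up to nonzero factors, $H'$ contains the members of $H$ that do not involve $y$, and the pairwise differences of the roots in $y$ of the other members. Its signs therefore fix the order of these roots, including ties. ∎

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for every $k\ge2$.*

(i) *For all positive integers $r_1,\dots,r_{k-1}$, the problem $\Gamma(r_1,\dots,r_{k-1})$ is a $k$-level game of size at most $C(r_1+\dots+r_{k-1})$, with data in $\{0,\pm1,\pm2\}$.*

(ii) *Its value function on $[-1,1]$ is $\psi_N$, where $N=r_1\cdots r_{k-1}$. This function is convex and has $2^N$ slopes.*

(iii) *Every $k$-level program (1), with arbitrary real data, has $\phi\le2^B$, where*

$$B=2^{k-1}(m+k)\prod_{l=1}^{k-2}(n_l+1)\le\Bigl(\frac{6p}{k-1}\Bigr)^{k-1}.$$

**Proof.** Statements (i) and (ii) follow from Lemmas 1 and 3, together with (3) and (5).

For (iii), we record the objective values as extra coordinates. This lets us eliminate one player's variables at a time. For $1\le i\le l\le k-1$, let $R_{l,i}$ be the set of points

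$$(\lambda,x^1,\dots,x^{l-1},t_1,\dots,t_l)$$

for which there exist $x^l,\dots,x^k$ with

$$(\lambda,x)\in S_{l+1}\cap P_i\cap\dots\cap P_l,\qquad c_jx=t_j\quad(i\le j\le l).$$

The coordinates $t_j$ with $j<i$ are unrestricted. For each $l$ we construct one family $H_l$ such that all the $R_{l,i}$ are $H_l$-sets.

*The last two levels.* Player $k$ solves an ordinary linear program. By its optimality conditions, whether a point of $P_k$ lies in $S_k$ depends only on which inequalities are tight. So the conditions defining $R_{k-1,i}$ depend only on the signs of the $m$ constraint functions and of the $k-1$ functions $c_jx-t_j$. Eliminating $(x^{k-1},x^k)$ together by Lemma 4(i) gives

$$|H_{k-1}|\le2^{m+k-1}.$$

*The step from $l$ to $l-1$.* Fix all coordinates except $t_l$. The fiber of $R_{l,l}$ is then the set of objective values available to player $l$. A point of $F_l$ belongs to $S_l$ exactly when its value $c_lx$ is the least element of this fiber.

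For $i<l$, let $Q_{l,i}$ be the set of points $(\lambda,x^1,\dots,x^{l-1},t_1,\dots,t_{l-1})$ over which the fiber of $R_{l,l}$ has a least element and that element also lies in the fiber of $R_{l,i}$. By the preceding remark, $R_{l-1,i}$ is the projection of $Q_{l,i}$ along $x^{l-1}$.

Membership in $Q_{l,i}$ depends only on the sequence of sign vectors of $H_l$ along the $t_l$-axis. By Lemma 4(ii), all the $Q_{l,i}$ are $H'$-sets for one family with $|H'|\le|H_l|^2$. Lemma 4(i) then gives

$$|H_{l-1}|\le|H_l|^{2(n_{l-1}+1)}.$$

*The first level.* The number $f(\lambda)$ is the infimum of the fiber of $R_{1,1}$ over $\lambda$. By Lemma 4(ii), at most $|H_1|^2$ points divide the $\lambda$-axis into open intervals on which the sequence of sign vectors is constant. On each of these, $f$ is infinite or is the root of one fixed member of $H_1$, hence affine. Therefore $\phi\le|H_1|^2+1\le2^B$.

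Finally, the $k-1$ numbers $m+k,\ n_1+1,\dots,n_{k-2}+1$ have sum at most $p+2k\le3p$. The bound on $B$ follows from the inequality of the arithmetic and geometric means. ∎

**Corollary 1.** *If $k\ge2$ and $p\ge C(k-1)$, then*

$$\Bigl(\frac p{2C(k-1)}\Bigr)^{k-1}\le\log_2\Phi(k,p)\le\Bigl(\frac{6p}{k-1}\Bigr)^{k-1}.$$

*In particular, $\Phi(k,p)=2^{\Theta(p^{k-1})}$ for each fixed $k\ge2$.*

**Proof.** Apply Theorem 1 with every $r_l=\lfloor p/(C(k-1))\rfloor$. ∎

**Corollary 2.** *$\max_k\Phi(k,p)=2^{2^{\Theta(p)}}$.*

**Proof.** For the lower bound, take $k-1=\lfloor p/(2C)\rfloor$ and every $r_l=2$. For the upper bound, use $(6p/j)^j\le e^{6p/e}$ for $j\ge1$, and $\Phi(1,p)=2^{O(p)}$. ∎

**Corollary 3.** *Fix $k>j\ge2$. The function $\psi_{r^{k-1}}$ on $[-1,1]$ is the value function of a $k$-level game of size $O(r)$. Every $j$-level program with this value function has size $\Omega(r^{(k-1)/(j-1)})$.*

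**Proof.** The game is $\Gamma(r,\dots,r)$. For a $j$-level program of size $p$, Theorem 1(iii) gives $r^{k-1}\le(6p/(j-1))^{j-1}$. ∎

**Note.** The examples do not depend on unbounded variables. Since $M(0)=0$, the ball $\|u\|\le2$ is invariant under $M$, and it contains $(\lambda,1,0)$ for $|\lambda|\le1$. All announced points may be confined to this ball, because it contains the maximizers used in Lemma 2. In Lemma 1 we may then add variables $e_0=2$, $e_j=2e_{j-1}$ and impose $\alpha_j,\beta_j\le e_j$, which the least solution satisfies. Every player now chooses from a nonempty polytope, and the size grows by a constant factor.

The construction also produces long numbers. With $g(a,s,y)=s$, the optimal value is $8^{-N}$. So for fixed $k$, small integer data can force a denominator of $\Omega(p^{k-1})$ bits. For unrestricted $k$ they can force $2^{\Omega(p)}$ bits. The polynomial length bounds of [14] therefore cannot be made uniform in $k$.

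## 6. The cost of a single value

The effort bounded in [10] is that of writing down all of $f$. Any one value is an ordinary linear program. With an unrestricted number of levels, even the sign of one value is intractable.

Let $\mathcal A$ be the class of languages decided by alternating Turing machines in time $2^{n^{O(1)}}$ with $n^{O(1)}$ alternations. It contains NEXP and coNEXP. We use Berman's theorem [2] that the first-order theory of the reals with addition and order belongs to $\mathcal A$.

**Theorem 2.** *Given a program (1) with rational data and $\lambda=0$, with $k$ part of the input, deciding whether $f(0)<0$ is $\mathcal A$-complete under polynomial-time reductions. Hardness holds for games with data in $\{0,\pm1,\pm2\}$.*

**Proof.** *Membership.* We build a formula $\Psi_l(x,\gamma)$ stating that $\gamma\in\{0,1\}$ is the truth value of $x\in S_l$. For $l=k+1$ it is $\gamma=1$.

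The statement $x\in S_l$ has the form $\forall x'\,W(x,x')$, where $W$ is a Boolean combination of linear inequalities and the tests $x\in S_{l+1}$, $x'\in S_{l+1}$. Thus $\Psi_l(x,\gamma)$ is equivalent to

$$\forall x'\,\exists x''\ \bigl[(\gamma=1\wedge W(x,x'))\vee(\gamma=0\wedge\neg W(x,x''))\bigr].$$

Inside the bracket, replace the three membership tests by existentially quantified bits $\eta,\eta',\eta''$, and add the condition

$$\forall y\,\forall\rho\ \bigl[(y,\rho)\in\{(x,\eta),(x',\eta'),(x'',\eta'')\}\Rightarrow\Psi_{l+1}(y,\rho)\bigr].$$

Now $\Psi_{l+1}$ occurs only once, so $\Psi_2$ has polynomial length. After clearing denominators, binary coefficients are expressed by repeated doubling with auxiliary variables. The sentence "there is $x\in P_1$ with $\Psi_2(x,1)$ and $c_1x<0$" is then decided by Berman's theorem.

*Hardness.* Fix a language $L\in\mathcal A$ and a word $w$. In polynomial time we can write a deterministic machine with polynomially many stacks over $\{+1,-1\}$ that simulates the alternating machine on $w$. It reads the choices in the $i$th block of existential or universal moves from stack $i$. Its instructions are push, pop with a branch on the result, accept and reject; the last two repeat forever.

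There are a polynomially bounded even number $q$ and a power of two $N$, with $\log N$ polynomially bounded, such that the machine always reaches its verdict within $N$ steps and

$$w\in L\iff\exists y_1\,\forall y_2\cdots\forall y_q\in\{\pm1\}^N:\ \text{it accepts when stack }i\text{ initially holds }y_i\ (i\le q).$$

We encode stacks by real numbers, in the manner of [13]. The stack $\varepsilon_1\varepsilon_2\cdots$, read from the top, has code $t=\sum_j\varepsilon_j4^{-j}$. An empty stack has code $0$, and otherwise $1/6\le|t|\le1/3$.

The indicators of the top symbol are $\chi_\pm=\max(0,\min(\pm8t,1))$, and $1-\chi_+-\chi_-$ indicates an empty stack. A pop gives $4t-\chi_++\chi_-$, and a push gives $(t\pm1)/4$. Use one indicator coordinate for each instruction. The product of a bit $\gamma$ and a number $t\in[-1,1]$ is $\max(-\gamma,\min(t,\gamma))$. Each new coordinate is a sum of such products. So one machine step is a map with a circuit of polynomial length.

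Replace the constant 1 in this circuit by an extra coordinate, which starts at 1 and is left unchanged. The resulting map $G_0$ is positively homogeneous. If it has $d_0$ coordinates and circuit length $\ell$, its Lipschitz constant is at most $d_02^\ell$. Put $\kappa=d_0+\ell$. Then $G_1=2^{-\kappa}G_0$ is nonexpansive, has a circuit of polynomial length, and satisfies $G_1^N=2^{-\kappa N}G_0^N$.

Start $G_1$ in the initial configuration, with arbitrary reals $\xi_1,\dots,\xi_q$ as the codes of the first $q$ stacks. Let $V(\xi)$ be the reject coordinate minus the accept coordinate after $N$ steps. This function is 1-Lipschitz in each $\xi_i$. Let $K$ be the set of codes of strings of length $N$. For $\xi\in K^q$, the number $V(\xi)$ is negative if the machine accepts and positive otherwise.

For each $i\le q$, append two coordinates that start at $(\xi_i,1)$ and evolve by the nonexpansive map

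$$(\tau,s)\mapsto(|\tau|-s/4,\ s/4).$$

After $N$ steps, $|\tau|=\operatorname{dist}(\xi_i,K)$. This follows by induction on $N$: the set $K$ is symmetric about $0$, and its positive half is $1/4+K'/4$, where $K'$ is the corresponding set for length $N-1$.

Let $G$ be the combined map. Let $g$ be the reject coordinate minus the accept coordinate plus $\sum_i(-1)^{i-1}|\tau_i|$. Then $G$ is nonexpansive and $g$ is 1-Lipschitz. Let $q$ players choose $\xi_1,\dots,\xi_q$, and follow them by the moves of Section 2, with $\log_2N$ factors $r_l=2$. Lemmas 1 and 3 give a game of polynomial size whose value is

$$\min_{\xi_1}\max_{\xi_2}\cdots\max_{\xi_q}\ \Bigl[V(\xi)+\sum_i(-1)^{i-1}\operatorname{dist}(\xi_i,K)\Bigr],$$

provided that these $q$ extrema are attained.

For any 1-Lipschitz $h$, the minimum of $h+\operatorname{dist}(\cdot,K)$ over the reals is attained and equals $\min_Kh$. Likewise the maximum of $h-\operatorname{dist}(\cdot,K)$ is attained and equals $\max_Kh$. Extrema over $K$ preserve the Lipschitz bound in the other variables. Working from the inside outward, we find that all $q$ extrema are attained and that the value is

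$$\min_{\xi_1\in K}\ \max_{\xi_2\in K}\cdots\max_{\xi_q\in K}V(\xi).$$

This is negative exactly when $w\in L$. ∎

Since $\mathcal A$ contains EXP, the time hierarchy theorem shows that no polynomial-time algorithm decides the problem in Theorem 2. Like Murty's bound, this conclusion needs no unproved complexity assumption.

## References

[1] N. Amenta and G.M. Ziegler, "Deformed products and maximal shadows of polytopes", *Contemporary Mathematics* 223 (1999) 57–90.

[2] L. Berman, "The complexity of logical theories", *Theoretical Computer Science* 11 (1980) 71–77.

[3] C. Blair, "The computational complexity of multi-level linear programs", *Annals of Operations Research* 34 (1992) 13–19.

[4] C.W. Brown and J.H. Davenport, "The complexity of quantifier elimination and cylindrical algebraic decomposition", *Proceedings of ISSAC* (2007) 54–60.

[5] J.H. Davenport and J. Heintz, "Real quantifier elimination is doubly exponential", *Journal of Symbolic Computation* 5 (1988) 29–35.

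[6] M.J. Fischer and M.O. Rabin, "Super-exponential complexity of Presburger arithmetic", *SIAM–AMS Proceedings* 7 (1974) 27–41.

[7] L. Fortnow, R. Lipton, D. van Melkebeek and A. Viglas, "Time-space lower bounds for satisfiability", *Journal of the ACM* 52 (2005) 835–865.

[8] C. Hertrich and G. Loho, "Neural networks and (virtual) extended formulations", arXiv:2411.03006 (2024).

[9] R.G. Jeroslow, "The polynomial hierarchy and a simple model for competitive analysis", *Mathematical Programming* 32 (1985) 146–164.

[10] K.G. Murty, "Computational complexity of parametric linear programming", *Mathematical Programming* 19 (1980) 213–219.

[11] L. Nemesch, S. Ruzika, C. Thielen and A. Wittmann, "A survey of exact and approximation algorithms for linear-parametric optimization problems", arXiv:2501.11544 (2025).

[12] R.T. Rockafellar, *Convex analysis* (Princeton University Press, Princeton, NJ, 1970).

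[13] H.T. Siegelmann and E.D. Sontag, "On the computational power of neural nets", *Journal of Computer and System Sciences* 50 (1995) 132–150.

[14] N. Sugishita and M. Carvalho, "Decision problems in multilevel linear programming", arXiv:2605.04929 (2026).

[15] N. Sugishita and M. Carvalho, "Price of coupling in multilevel linear programming", arXiv:2605.25100 (2026).

[16] V. Weispfenning, "The complexity of linear problems in fields", *Journal of Symbolic Computation* 5 (1988) 3–27.
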